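# A Sharp Convergence Condition for the Infeasible Interior Proximal Method

Claude

*Autonomous unpublished manuscript*

**Abstract.** The infeasible interior proximal method of Yamashita, Kanzow, Morimoto and Fukushima minimizes a closed proper convex function over a polyhedron whose interior may be empty. Its convergence theory assumes a summability property of the iterates, which fails for simple problems. We determine what is true without it, assuming that the objective is finite at some feasible point and that the constraint matrix has full row rank. The iterates either remain bounded and approach the solution set, or tend to infinity in norm. The latter is impossible when the solution set is nonempty and bounded. With the original parameter rules, the whole sequence converges if a local modulus of the perturbed optimal value at one solution satisfies a Dini condition, and this condition is sharp. For semialgebraic objectives, all the original conclusions hold without further assumptions, even in the presence of a duality gap. If, in addition, a solution exists and the subproblem errors decay fast enough, the values converge at the rate $o(1/k)$ and the sequence has finite length.

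## 1 Introduction

We study the problem

$$(P)\qquad f_*:=\inf\{f(x)\mid x\in C\},\qquad C:=\{x\in\Re^p\mid L(x)\ge 0\},\qquad L(x):=b-A^Tx,$$

where $f:\Re^p\to(-\infty,+\infty]$ is closed, proper and convex, $A\in\Re^{p\times m}$ and $b\in\Re^m$. Its solution set is denoted by $X_*$.

Interior proximal methods replace the quadratic term of the proximal point method by a distance-like function that keeps the slack $L(x)$ positive. Auslender, Teboulle and Ben-Tiba [5] proved convergence for second order homogeneous distances, and Auslender and Teboulle [4] gave efficiency estimates. These methods need an interior point of $C$. Yamashita, Kanzow, Morimoto and Fukushima [18] avoided this requirement by relaxing the constraints to $L(x)+\delta^k\ge0$, with positive vectors $\delta^k$ that decrease at least geometrically. Their assumptions are as follows, where $\Pi_C$ is the projection onto $C$.

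**(A1)** $\operatorname{dom}f\cap C\ne\emptyset$.

**(A2)** $\operatorname{rank}A=p$.

**(A3)** $\sum_k|f(x^k)-f(\Pi_C(x^k))|<\infty$.

**(A4)** $f_*>-\infty$.

Under (A1)–(A4), Theorems 4.1 and 4.2 of [18] give $f(x^k)\to f_*$, convergence of $\{x^k\}$ to a solution if $X_*\neq\emptyset$, and $\|x^k\|\to\infty$ otherwise. Assumption (A3) concerns the iterates rather than the data, and it fails whenever the projections leave $\operatorname{dom}f$. The rate of convergence was left open.

Burachik, Lopes and Da Silva [9] extended the method, with a different error criterion, to variational inequalities with maximal monotone operators. For the operator $\partial f$, a solution of such an inequality is a Karush–Kuhn–Tucker point of (P), because $C$ is polyhedral. That formulation therefore does not reach problems without Lagrange multipliers, which are our main concern.

We keep the iteration of [18], assume (A1) and (A2) throughout, and prove the following.

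1. Either $\{x^k\}$ is bounded, $\operatorname{dist}(x^k,X_*)\to0$ and $f(x^k)\to f_*$, or $\|x^k\|\to\infty$ and $X_*$ is empty or unbounded. This needs only proximal parameters bounded away from zero, and relaxations and errors that tend to zero (Theorem 4.1).

2. Suppose that $x^*\in X_*$. Let $\omega(t)$ be the largest decrease of $f$ below $f_*$ within unit distance of $x^*$ when the constraints are relaxed by $t$. With the parameters of [18], the whole sequence converges to a solution if
$$\int_0^1\frac{\omega(t)}{t}\,dt<\infty \tag{1}$$
(Theorem 4.2). The existence of a multiplier gives the much stronger bound $\omega(t)=O(t)$.

3. Condition (1) is sharp. For each concave modulus that violates it, there are problems in $\Re^2$ with at most that modulus on which the iterates oscillate or escape to infinity (Theorem 5.1).

4. With the parameters of [18], all conclusions of its two theorems hold without (A3) and (A4) if $f$ is semialgebraic or $\operatorname{ri}(\operatorname{dom}f)\cap C\ne\emptyset$. If moreover $X_*\neq\emptyset$ and the errors decay fast enough, then $|f(x^k)-f_*|=o(1/k)$ and $\sum_k\|x^{k+1}-x^k\|<\infty$ (Corollary 4.1).

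Summability conditions are familiar from diagonal and penalized proximal schemes with a Euclidean metric [1, 3, 6]. The argument with the distance to $X_*$ in Theorem 4.1 is of the kind used in that literature; see [10]. Our rate proof follows the pattern of Güler's [12], and our length estimate adapts the theory of self-contracted curves [8, 11, 14]. Augmented Lagrangian methods without constraint qualifications are studied in [2]. The two observations on which our convergence theorems rest are that the slacks move monotonically along recession directions (Lemma 4.2), and that a local modulus at one solution controls the effect of relaxation everywhere (Lemma 2.3).

Section 2 collects preliminary results, and Section 3 states the algorithm. Section 4 contains the convergence theorems, Section 5 the counterexamples, and Section 6 some final remarks.

Norms are Euclidean or spectral unless indicated otherwise, vector inequalities are componentwise, and $[\cdot]_+$ is the positive part. The letters $c,c',c_0$ denote positive constants independent of $k$.

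## 2 Preliminaries

We use the kernels of [18].

**Definition 2.1** *The class $\Phi$ consists of the closed proper convex functions $\varphi:\Re\to(-\infty,+\infty]$ with the following properties.*

*(i) The interior of $\operatorname{dom}\varphi$ is $(0,\infty)$, $\varphi$ is twice continuously differentiable there, and $\varphi$ is strictly convex on its domain.*

*(ii) $\varphi'(t)\to-\infty$ as $t\downarrow0$, $\varphi(1)=\varphi'(1)=0$, and $\theta:=\varphi''(1)>0$.*

*(iii) For some $\nu\in(\theta/2,\theta)$ and all $t>0$,*
$$(1-1/t)(\theta+\nu(t-1))\le\varphi'(t)\le\theta(t-1).$$

An example is $\varphi(t)=t-1-\log t+\frac\nu2(t-1)^2$ with $\nu>1$. Put $\kappa:=\nu-\theta/2>0$. The next estimate is contained in the proof of [18, Lemma 4.1], which follows [5]. Its last term is discarded there, but we need it.

**Lemma 2.1** *Let $u,v\in\Re^m_{++}$, $z\in\Re^m_+$ and $q_i:=v_i\varphi'(u_i/v_i)$. Then $q\le\theta(u-v)$ and*
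$$\langle q,z-u\rangle\le\frac\theta2\left(\|z-v\|^2-\|z-u\|^2\right)-\kappa\|u-v\|^2 .$$

**Proof.** Property (iii) at $t=u_i/v_i$ gives $q_i\le\theta(u_i-v_i)$ and $u_iq_i\ge(u_i-v_i)(\theta v_i+\nu(u_i-v_i))$. Hence
$$\langle q,z-u\rangle\le\theta\langle z-v,u-v\rangle-\nu\|u-v\|^2.$$
Now use $2\langle z-v,u-v\rangle=\|z-v\|^2-\|z-u\|^2+\|u-v\|^2$. □

**Lemma 2.2** ([15, Chapter 2]) *If nonnegative sequences satisfy $v_k\le(1+\alpha_k)v_{k-1}+\beta_k$ and $\sum_k(\alpha_k+\beta_k)<\infty$, then $\{v_k\}$ converges.*

We measure the effect of relaxing the constraints in two ways. For $t\ge0$, let
$$C(t):=\{x\mid L_i(x)\ge-t,\ i=1,\dots,m\}.$$

**Definition 2.2** *For a fixed $x^*\in X_*$, put*
$$\omega(t):=\max\{f_*-f(x)\mid x\in C(t),\ \|x-x^*\|\le1\}.$$
*Whether or not $X_*$ is empty, put $Q:=\{(u,\beta)\mid u\in C,\ f(u)\le\beta\}$ and*
$$r(x):=\operatorname{dist}\big((x,f(x)),Q\big),\qquad x\in\operatorname{dom}f.$$

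The function $\omega$ is finite, nonnegative and nondecreasing. By compactness and lower semicontinuity, $\omega(t)\to0$ as $t\downarrow0$. If there is a multiplier $\mu\ge0$ with $f-\langle\mu,L(\cdot)\rangle\ge f_*$, then $\omega(t)\le\|\mu\|_1t$.

The set $Q$ is nonempty, closed and convex. Projecting onto it yields, for each $x\in\operatorname{dom}f$, a point $u$ with
$$u\in C,\qquad\|u-x\|\le r(x),\qquad f(u)\le f(x)+r(x). \tag{2}$$

**Lemma 2.3** *If $x^*\in X_*$ and $x\in C(t)$, then $f_*-f(x)\le\max\{1,\|x-x^*\|\}\,\omega(t)$.*

**Proof.** Let $R:=\max\{1,\|x-x^*\|\}$ and $x':=x^*+(x-x^*)/R$. Then $x'\in C(t)$ and $\|x'-x^*\|\le1$. Convexity gives $(f_*-f(x))/R\le f_*-f(x')\le\omega(t)$. □

In particular, changing $x^*$ changes $\omega$ by at most a constant factor. Thus (1) is a property of the problem.

The next lemma combines standard error bound arguments. We call $f$ semialgebraic if its epigraph is semialgebraic. Recall Hoffman's bound [13]: the distance to a nonempty polyhedron is at most a constant times the largest violation of its defining constraints.

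**Lemma 2.4** *Suppose that $\operatorname{ri}(\operatorname{dom}f)\cap C\neq\emptyset$ or that $f$ is semialgebraic. Then there are $c,N,\alpha>0$ such that*
$$r(x)\le c\,(1+\|x\|+|f(x)|)^N\,t^\alpha\qquad\text{for all } t>0,\ x\in C(t)\cap\operatorname{dom}f. \tag{3}$$

**Proof.** In the first case, take $\bar x\in\operatorname{ri}(\operatorname{dom}f)\cap C$, and let $S$ be the affine hull of $\operatorname{dom}f$. Choose $\gamma>0$ and $M$ such that $f\le M$ on the closed ball in $S$ with center $\bar x$ and radius $\gamma$.

Hoffman's bound for $C\cap S$ gives $u\in C\cap S$ with $d:=\|u-x\|\le c't$. If $d=0$, then $r(x)=0$. Otherwise put $z:=\bar x+\gamma(u-x)/d$ and $a:=d/(d+\gamma)$. Then
$$(1-a)x+az=(1-a)u+a\bar x\in C,$$
so $(1-a)(x,f(x))+a(z,M)\in Q$. Therefore $r(x)\le(c't/\gamma)\|(x,f(x))-(z,M)\|$, which gives (3) with $N=\alpha=1$.

In the second case, consider $G:=\operatorname{dist}(\cdot,Q)$ and $V(x,\beta):=\|[-L(x)]_+\|_\infty$ on the closed semialgebraic set $\operatorname{epi}f$. These functions are continuous and semialgebraic, and they have the same zeros. By [7, Theorem 2.6.6], $G^n=hV$ for a positive integer $n$ and a continuous semialgebraic function $h$ on $\operatorname{epi}f$. By [7, Proposition 2.6.2], such a function on a closed semialgebraic set is bounded in absolute value by a polynomial. This gives (3) with $\alpha=1/n$. □

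The last lemma is a perturbed version of the length estimate for self-contracted curves [11, 14], and its proof follows the same idea.

**Lemma 2.5** *Let $\{y^k\}\subset\Re^m$ be bounded, and let $T_k\ge0$ be summable. If*
$$\|y^j-y^l\|\le\|y^j-y^i\|+T_i\qquad\text{whenever } i<l\le j,$$
*then $\sum_k\|y^{k+1}-y^k\|<\infty$.*

**Proof.** Put $\ell_i:=\|y^{i+1}-y^i\|$ and $\gamma:=(2(m+1))^{-1/2}$. Fix a finite $\gamma/2$-net $\Xi$ of the unit sphere. For $\xi\in\Xi$, the numbers $w_i(\xi):=\inf_{j\ge i}\langle\xi,y^j\rangle$ are bounded and nondecreasing in $i$.

Consider an index with $\ell_i>6(m+1)T_i$, and put $a_j:=\|y^j-y^i\|$ for $j>i$. The hypothesis gives $\ell_i\le2a_j+T_i$, so $a_j\ge\ell_i/3>2(m+1)T_i$. For $i<l\le j$, the unit vectors $v^j:=(y^j-y^i)/a_j$ satisfy
$$2a_la_j\langle v^l,v^j\rangle\ge a_l^2+a_j^2-(a_j+T_i)^2\ge-2T_ia_j .$$
Thus $\langle v^l,v^j\rangle\ge-\gamma^2$.

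By Carathéodory's theorem, every point of the convex hull of these vectors has squared norm at least $1/(m+1)-\gamma^2=\gamma^2$. Normalizing the least-norm point of the closed convex hull gives a unit vector whose inner product with every $v^j$ is at least $\gamma$. Hence some $\xi\in\Xi$ satisfies $\langle\xi,v^j\rangle\ge\gamma/2$ for all $j>i$, and so $w_{i+1}(\xi)\ge w_i(\xi)+\gamma\ell_i/6$.

Consequently, for every $i$,
$$\ell_i\le6(m+1)T_i+\frac6\gamma\sum_{\xi\in\Xi}\big(w_{i+1}(\xi)-w_i(\xi)\big).$$
Summation completes the proof. □

## 3 Algorithm

We state the method of [18] with its parameters left free. Recall that $g\in\partial_\epsilon f(x)$ means $f(u)\ge f(x)+\langle g,u-x\rangle-\epsilon$ for all $u$.

**Algorithm**

**Step 1.** Take $\varphi\in\Phi$ and $y^0\in\Re^m_{++}$, and put $k:=1$.

**Step 2.** Select $\lambda_k>0$, $\epsilon_k\ge0$ and $\delta^k\in\Re^m_{++}$.

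**Step 3.** Compute $x^k,g^k\in\Re^p$ and $y^k\in\Re^m_{++}$ such that, with $q_i^k:=y_i^{k-1}\varphi'(y_i^k/y_i^{k-1})$,
$$g^k\in\partial_{\epsilon_k}f(x^k),\qquad\lambda_kg^k=Aq^k,\qquad y^k=L(x^k)+\delta^k. \tag{4}$$

**Step 4.** Increase $k$ by one and go to Step 2.

We distinguish two conditions on the parameters.

**(B1)** $\lambda_k\ge\lambda_{\min}>0$, $\epsilon_k\to0$ and $\delta^k\to0$.

**(B2)** $0<\lambda_{\min}\le\lambda_k\le\lambda_{\max}$, $\sum_k\epsilon_k<\infty$, and $\delta^k=\eta_k\delta^{k-1}$ with $\delta^0\in\Re^m_{++}$ and $0<\eta_k\le\rho<1$.

The rules of [18] satisfy (B2), which implies (B1). For completeness, we recall why the algorithm is well defined.

**Theorem 3.1** ([18, Theorem 3.1]) *Under (A1) and (A2), system (4) has a solution at every iteration.*

**Proof.** Let $\Psi(y):=\sum_i(y_i^{k-1})^2\varphi(y_i/y_i^{k-1})$. This function is closed and convex, and it grows superlinearly by Definition 2.1 (iii). Since $f$ has an affine minorant, (A1) and (A2) show that $\lambda_kf+\Psi(L(\cdot)+\delta^k)$ is proper, closed and coercive. It therefore has a minimizer.

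The second summand is finite and continuous at every point of $C$, so the subdifferential sum and chain rules apply [16, Theorems 23.8 and 23.9]. Moreover, $\partial\Psi(y)$ is empty unless $y\in\Re^m_{++}$. The optimality condition now gives (4), even with $\epsilon_k=0$. □

## 4 Global Convergence

In this section (A1), (A2) and (B1) are in force, and $\{x^k\}$ is any sequence generated by the algorithm. We write
$$C_k:=\{x\mid L(x)+\delta^k\ge0\},\qquad t_k:=\|\delta^k\|_\infty,\qquad\sigma_k:=\sum_{j=1}^k\lambda_j,\qquad\tau_k:=\epsilon_k+\frac{\theta^2\|\delta^k\|^2}{4\kappa\lambda_k}.$$
Then $\tau_k\to0$, $\sigma_k\to\infty$ and $x^k\in C_k\subset C(t_k)$. In particular, all accumulation points are feasible. We also use repeatedly that (A2) gives $\|x-x'\|\le c\|L(x)-L(x')\|$.

Our basic estimate improves [18, Lemma 4.4 (i)]: its error term does not involve the iterates.

**Lemma 4.1** *For $x\in C_k\cap\operatorname{dom}f$ and $z:=[L(x)]_+$,*
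$$\lambda_k\big(f(x^k)-f(x)-\tau_k\big)\le\frac\theta2\left(\|z-y^{k-1}\|^2-\|z-y^k\|^2\right). \tag{5}$$

**Proof.** The vector $\xi:=L(x)+\delta^k-z$ satisfies $0\le\xi\le\delta^k$. By (4),
$$\lambda_k\big(f(x^k)-f(x)-\epsilon_k\big)\le\langle q^k,A^T(x^k-x)\rangle=\langle q^k,z-y^k\rangle+\langle q^k,\xi\rangle .$$
The first assertion of Lemma 2.1 gives
$$\langle q^k,\xi\rangle\le\theta\|\delta^k\|\,\|y^k-y^{k-1}\|\le\kappa\|y^k-y^{k-1}\|^2+\frac{\theta^2\|\delta^k\|^2}{4\kappa}.$$
Bounding $\langle q^k,z-y^k\rangle$ by the second assertion yields (5). □

For $x\in C\cap\operatorname{dom}f$, summing (5) gives
$$\sum_{j=1}^k\lambda_j\big(f(x^j)-f(x)-\tau_j\big)\le\frac\theta2\|L(x)-y^0\|^2. \tag{6}$$

The next lemma shows that iterates which leave every bounded set within a level set of $f$ cannot return.

**Lemma 4.2** *Suppose that, along an infinite index set $K$, $\|x^k\|\to\infty$ and $f(x^k)$ is bounded above. Then $\|x^k\|\to\infty$ along the whole sequence, and $X_*$ is empty or unbounded.*

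**Proof.** Passing to a subset of $K$, assume that $x^k/\|x^k\|\to d$. Since $x^k\in C_k$, the vector $w:=-A^Td$ is nonnegative. It is nonzero by (A2).

Fix $j\ge1$. Divide the inequality $f(x^k)\ge f(x^j)+\langle g^j,x^k-x^j\rangle-\epsilon_j$ by $\|x^k\|$, and let $k\to\infty$ in $K$. We obtain $\langle g^j,d\rangle\le0$. Hence, by (4) and Lemma 2.1,
$$0\le-\lambda_j\langle g^j,d\rangle=\langle q^j,w\rangle\le\theta\langle y^j-y^{j-1},w\rangle .$$
Thus the entire sequence $\{\langle y^j,w\rangle\}$ is nondecreasing. Along $K$ we have $\langle y^k,w\rangle/\|x^k\|\to\|w\|^2>0$. It follows that $\langle y^j,w\rangle\to\infty$, and so $\|x^j\|\to\infty$.

Finally, let $x\in X_*$ and $a>0$. The point $x+ad$ lies in $C$. It is the limit along $K$ of $(1-a_k)x+a_kx^k$, where $a_k:=a/\|x^k\|\to0$. Convexity and lower semicontinuity give $f(x+ad)\le f(x)$. Hence $X_*$ contains a half-line. □

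Our first theorem needs no further assumption.

**Theorem 4.1** *Under (A1), (A2) and (B1), we have $\liminf_kf(x^k)\le f_*$, and exactly one of the following holds.*

*(a) The sequence $\{x^k\}$ is bounded, $X_*\ne\emptyset$, $\operatorname{dist}(x^k,X_*)\to0$ and $f(x^k)\to f_*$.*

*(b) $\|x^k\|\to\infty$, and $X_*$ is empty or unbounded.*

*In particular, every accumulation point solves (P). Case (a) occurs if $X_*$ is nonempty and bounded, and case (b) occurs if $X_*$ is empty.*

**Proof.** Since $\tau_k\to0$ and $\sigma_k\to\infty$, (6) gives $\liminf_kf(x^k)\le f(x)$ for every $x\in C\cap\operatorname{dom}f$. This proves the first assertion.

Suppose that $\{x^k\}$ is unbounded. Fix $x\in C\cap\operatorname{dom}f$. The numbers $R_k:=\|L(x)-y^k\|$ are unbounded, so there are infinitely many indices at which $R_k$ exceeds all its predecessors. Along these indices $\|x^k\|\to\infty$, and (5) gives $f(x^k)<f(x)+\tau_k$. Lemma 4.2 yields (b).

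Now suppose that $\{x^k\}$ is bounded. By the first assertion and lower semicontinuity, some accumulation point solves (P), and $\liminf_kf(x^k)=f_*$. The set $Z:=L(X_*)$ is nonempty, closed and convex. Put $\Delta_k:=\operatorname{dist}(y^k,Z)$. Apply (5) to the solution $x$ for which $L(x)$ is nearest to $y^{k-1}$. This gives
$$\Delta_k^2+\frac{2\lambda_k}\theta\big(f(x^k)-f_*-\tau_k\big)\le\Delta_{k-1}^2. \tag{7}$$

Fix $\gamma>0$. There are $c>0$ and $k_0$ such that $f(x^k)-f_*-\tau_k\ge c$ whenever $k\ge k_0$ and $\Delta_k\ge\gamma$. Indeed, otherwise a subsequence with $\Delta_k\ge\gamma$ would converge to a point of $X_*$, which is impossible. Thus, for $k\ge k_0$,
$$\Delta_k\ge\gamma\quad\Longrightarrow\quad\Delta_k^2\le\Delta_{k-1}^2-2\lambda_{\min}c/\theta .$$
This implication forces $\Delta_k<\gamma$ for some $k\ge k_0$, and then for all later $k$. Hence $\Delta_k\to0$, and $\operatorname{dist}(x^k,X_*)\to0$ by (A2).

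Finally, (7) gives $f(x^k)-f_*\le\tau_k+\theta\Delta_{k-1}^2/(2\lambda_{\min})\to0$. □

When the solution is unique, Theorem 4.1 already proves convergence. Our second theorem treats arbitrary nonempty solution sets.

**Theorem 4.2** *Assume (A1), (A2), (B1), $X_*\ne\emptyset$ and $\sum_k\lambda_k\tau_k<\infty$. Suppose that one of the following holds:*

*(i) $\sum_k\lambda_k\,\omega(t_k)<\infty$;*

*(ii) $\sum_k\lambda_k[f_*-f(x^k)]_+<\infty$.*

*Then $\{x^k\}$ converges to a solution of (P), and $f(x^k)\to f_*$. In particular, this conclusion holds under (A1), (A2), (B2), $X_*\neq\emptyset$ and the Dini condition (1).*

**Proof.** We first show that (i) implies (ii). Put $v_k:=1+\|L(x^*)-y^k\|^2$. By (A2) and the boundedness of $\{\delta^k\}$, we have $\max\{1,\|x^k-x^*\|\}\le cv_k$. Lemma 2.3 therefore gives
$$[f_*-f(x^k)]_+\le c\,\omega(t_k)\,v_k. \tag{8}$$
Together with (5), this yields
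$$v_k\le v_{k-1}+\alpha_kv_k+\frac2\theta\lambda_k\tau_k,\qquad\alpha_k:=\frac{2c}\theta\lambda_k\omega(t_k).$$
The numbers $\alpha_k$ are summable. Once $\alpha_k\le1/2$, we have $v_k\le(1+2\alpha_k)v_{k-1}+4\lambda_k\tau_k/\theta$. By Lemma 2.2, $\{v_k\}$ is bounded, and (ii) follows from (8).

Under (ii), inequality (5) and Lemma 2.2 show that $\|L(x)-y^k\|$ converges for every $x\in X_*$. Thus $\{x^k\}$ is bounded, and Theorem 4.1 (a) applies. Take for $x$ an accumulation point. The limit of $\|L(x)-y^k\|$ is then zero, so $x^k\to x$.

Under (B2), we have $\sum_k\lambda_k\tau_k<\infty$ and $t_k\le\rho^kt_0$. Since $\omega$ is nondecreasing,
$$\log(1/\rho)\sum_{k\ge1}\omega(t_k)\le\int_0^{t_0}\frac{\omega(t)}t\,dt .$$
Hence (1) implies (i). □

We next consider the values when no solution need exist, and the speed of convergence. For $k\ge1$, define
$$r_k:=r(x^k),\qquad\zeta_k:=\|A\|r_k+\|\delta^k\|,\qquad e_k:=r_k+\tau_{k+1}+\frac{\theta\zeta_k^2}{2\lambda_{k+1}},$$
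$$E_k:=\sum_{j\ge k}e_j,\qquad H_k:=\sum_{j\ge k}\sigma_{j+1}e_j .$$

**Theorem 4.3** *Assume (A1), (A2) and (B1).*

*(i) If $E_1<\infty$, then $f(x^k)\to f_*$, including when $f_*=-\infty$. For every $x\in C\cap\operatorname{dom}f$,*
$$f_*-r_k\le f(x^k)\le f(x)+\frac1{\sigma_k}\Big(\frac\theta2\|L(x)-y^0\|^2+\sum_{j=1}^k\lambda_j(\tau_j+E_j)\Big). \tag{9}$$

*(ii) If $X_*\ne\emptyset$ and $H_1<\infty$, then $\{x^k\}$ converges to a solution and $|f(x^k)-f_*|=o(1/\sigma_k)$.*

*(iii) If $X_*\ne\emptyset$ and $\sum_k\sqrt{H_k}<\infty$, then also $\sum_k\|x^{k+1}-x^k\|<\infty$.*

**Proof.** (i) Let $u^k$ be the point given by (2) for $x^k$. Then $f_*\le f(u^k)\le f(x^k)+r_k$ and $\|L(u^k)-y^k\|\le\zeta_k$. Applying (5) at iteration $k+1$ with $x=u^k$ gives
$$f(x^{k+1})\le f(x^k)+e_k. \tag{10}$$
Thus $F_k:=f(x^k)+E_k$ is nonincreasing. By (6),
$$\sigma_k\big(F_k-f(x)\big)\le\sum_{j=1}^k\lambda_j\big(F_j-f(x)\big)\le\frac\theta2\|L(x)-y^0\|^2+\sum_{j=1}^k\lambda_j(\tau_j+E_j). \tag{11}$$
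This proves (9). Since $\tau_j+E_j\to0$ and $\sigma_k\to\infty$, the right-hand side of (9) tends to $f(x)$. As $x$ is arbitrary and $r_k\to0$, we conclude that $f(x^k)\to f_*$.

(ii) For $n\ge2$ we have $\tau_n+E_n\le E_{n-1}$. Changing the order of summation gives
$$\sum_{n>i}\lambda_n(\tau_n+E_n)\le\sum_{n>i}\lambda_nE_{n-1}\le H_i\qquad(i\ge1). \tag{12}$$
Since $[f_*-f(x^k)]_+\le r_k\le E_k$, Theorem 4.2 applies under its condition (ii).

The numbers $F_k-f_*$ are nonnegative and nonincreasing. By (11) and (12), $\sum_k\lambda_k(F_k-f_*)<\infty$. For fixed $n<k$,
$$(\sigma_k-\sigma_n)(F_k-f_*)\le\sum_{j>n}\lambda_j(F_j-f_*).$$
Letting first $k$ and then $n$ tend to infinity gives $\sigma_k(F_k-f_*)\to0$. Also $\sigma_kr_k\le\sigma_{k+1}e_k\to0$. The assertion follows from $-r_k\le f(x^k)-f_*\le F_k-f_*$.

(iii) Let $1\le i<l\le j$. For $i<n\le l$, (10) gives $f(u^j)\le f(x^n)+E_n$. Apply (5) at each of these iterations $n$ with $x=u^j$. Summing and using (12), we obtain
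$$\|L(u^j)-y^l\|^2\le\|L(u^j)-y^i\|^2+2H_i/\theta .$$
Moreover, $\|L(u^j)-y^j\|^2\le\zeta_j^2\le2\lambda_{j+1}e_j/\theta\le2H_i/\theta$. Hence
$$\|y^j-y^l\|\le\|y^j-y^i\|+T_i,\qquad T_i:=3\sqrt{2H_i/\theta}.$$
By (ii) and Lemma 2.5, $\{y^k\}$ has finite length. Since $\|\delta^k\|\le\zeta_k\le T_k$ is summable, (A2) gives the same property for $\{x^k\}$. □

**Remark 4.1** These theorems contain Theorems 4.1 and 4.2 of [18]. Under (B2) and (A3), Hoffman's bound gives
$$r_k\le c\|\delta^k\|+|f(x^k)-f(\Pi_C(x^k))|,$$
so $\sum_kr_k<\infty$. Then Theorem 4.3 (i) applies, and so does Theorem 4.2 under condition (ii) when $X_*\ne\emptyset$. Theorem 4.1 covers $X_*=\emptyset$. Assumption (A4) is not needed.

For two large classes of problems, no hypothesis on the iterates remains.

**Corollary 4.1** *Assume (A1), (A2) and (B2). Suppose that $f$ is semialgebraic or that $\operatorname{ri}(\operatorname{dom}f)\cap C\ne\emptyset$.*

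*(i) We have $f(x^k)\to f_*\in[-\infty,\infty)$. The sequence $\{x^k\}$ converges to a solution if $X_*\ne\emptyset$, and $\|x^k\|\to\infty$ otherwise.*

*(ii) If $X_*\ne\emptyset$ and $\sum_kk\epsilon_k<\infty$, then $|f(x^k)-f_*|=o(1/k)$.*

*(iii) If $X_*\ne\emptyset$ and $\epsilon_k=O(k^{-5})$, then $\sum_k\|x^{k+1}-x^k\|<\infty$.*

**Proof.** Fix $x\in C\cap\operatorname{dom}f$, and put $R_k:=\|L(x)-y^k\|$. An affine minorant of $f$ and (A2) give $f(x)-f(x^k)\le c(1+R_k)$. By (5),
$$R_k^2\le R_{k-1}^2+c'(1+R_k),$$
which implies $R_k\le\max\{1,R_{k-1}+2c'\}$. Hence $\|x^k\|=O(k)$. The affine minorant and (5) then give $|f(x^k)|=O(k^2)$.

By (3), $r_k=O(k^{2N}\rho^{\alpha k})$. Consequently $e_k=\epsilon_{k+1}+O(\rho_1^k)$ for some $\rho_1<1$. Part (i) follows from Theorem 4.3 (i), Theorem 4.2 under condition (ii), and Theorem 4.1.

Finally, $\sigma_k$ is of order $k$. Thus $H_1<\infty$ in case (ii), and $H_k=O(k^{-3})$ in case (iii). Theorem 4.3 gives both assertions. □

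The corollary covers every feasible semidefinite program. Let $f$ be the linear objective plus the indicator function of the semidefinite cone, and write each equation as two inequalities. To ensure (A2), append finitely many redundant inequalities $v^TXv\ge0$ whose matrices $vv^T$ span the symmetric matrices. The values then converge to the primal optimal value even if there is a duality gap. By comparison, the modified objective values of the infeasible primal-dual interior-point methods studied in [17] converge to a value between the primal and dual optimal values.

**Example 4.1** Write $x=(s,w)$, and let $L(x)=(-s,1+w)$. Let $f(x)=-w$ if $w^2\le s$, and $f(x)=+\infty$ otherwise. Then $X_*=\{0\}$ and $\omega(t)=\sqrt t$ for small $t$, so there is no multiplier. Under (B2) with $\epsilon_k=0$, all conclusions of Corollary 4.1 hold, and $x^k\to0$.

Nevertheless, (A3) fails. If $w^k=0$, the subgradient inequality at the points $(s^k+w^2,w)$ gives $g_2^k=-1$. Then
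$$\lambda_k=q_2^k\le\theta(y_2^k-y_2^{k-1}),$$
which is impossible for large $k$. Thus $\Pi_C(x^k)=(0,w^k)\notin\operatorname{dom}f$ for all large $k$.

## 5 Counterexamples

We now show that (1) is the exact threshold among bounds on $\omega$. A *modulus* is a continuous, concave, nondecreasing function $\psi$ on $[0,\infty)$ with $\psi(0)=0$. In this section $x=(s,w)\in\Re^2$ and $L(x)=(-s,w)$, so (A2) holds.

**Theorem 5.1** *Fix parameters satisfying (B2) with $\delta^k=(t_k,t_k)$, and a modulus $\psi$ with $\sum_k\psi(t_k)=\infty$. There are closed proper convex functions $f_1$ and $f_2$, continuous on their domains, for which (A1) holds, $f_*=0$, $x^*=0$ is a solution, and $\omega\le\psi$. For every $\varphi\in\Phi$, every $y^0$ and every sequence generated by the algorithm, they have the following properties.*

*(i) For $f_1$, we have $X_*=\{0\}\times[0,1]$, and both $(0,0)$ and $(0,1)$ are accumulation points of $\{x^k\}$.*

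*(ii) For $f_2$, we have $X_*=\{0\}\times[0,\infty)$, and $\|x^k\|\to\infty$. If $\{\sqrt k\,\psi(t_k)\}$ is unbounded, then also $\liminf_kf_2(x^k)=-\infty$.*

**Proof.** We first decompose $\psi$. For $i\ge1$, let $\mu_i$ be the slope of its chord over $[t_{i+1},t_i]$, and put $\mu_0:=0$. By concavity and monotonicity, $d_i:=t_i(\mu_i-\mu_{i-1})\ge0$. Define
$$h(s):=\sum_{i\ge1}d_i\min\{s/t_i,1\}=\int_0^s\sum_{i\ge1:\,t_i>u}(\mu_i-\mu_{i-1})\,du .$$
The integrand equals $\mu_k$ on $(t_{k+1},t_k)$ and vanishes for $u>t_1$. Thus $h$ is the piecewise linear interpolant of $\psi$ at the nodes $t_k$, continued as a constant beyond $t_1$. In particular, $h\le\psi$ and $\sum_id_i=\psi(t_1)<\infty$. Moreover,
$$\psi(t_k)=D_k+B_k,\qquad D_k:=\sum_{i\ge k}d_i,\qquad B_k:=\sum_{i<k}d_i\frac{t_k}{t_i}\le\sum_{i<k}d_i\rho^{k-i}.$$
It follows that
$$\sum_kB_k<\infty,\qquad\sum_kD_k=\infty,\qquad 0<D_k\downarrow0. \tag{13}$$

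Both functions will have the form
$$f(s,w)=-\sum_{i\ge1}d_i\min\{s/t_i,\chi_i(w)\},\qquad\chi_i(w)\in\{w,\,1-w\}. \tag{14}$$
The domain is $[0,\infty)\times[0,1]$ for $f_1$. For $f_2$ it is $\Re^2_+$, and $\chi_i(w)=w$ for every $i$. Outside the domain the value is $+\infty$.

The series converges locally uniformly on the closed domain, so $f$ is closed, convex and continuous there. It vanishes on $C\cap\operatorname{dom}f$, which is therefore $X_*$. At points of the domain with $w\le1$ we have $f(s,w)\ge-h(s)$, so $\omega\le\psi$.

The iterates satisfy $0\le s^k\le t_k$. For $W\ge0$, the point $(t_k,W)$ lies in $C_k$, and $[L(t_k,W)]_+=(0,W)$ does not depend on $k$. Hence (5) telescopes. Whenever these points belong to $\operatorname{dom}f$,
$$\sum_{k=n}^{n'}\lambda_k\big(f(x^k)-f(t_k,W)\big)\le\frac\theta2\|(0,W)-y^{n-1}\|^2+\sum_{k\ge1}\lambda_k\tau_k, \tag{15}$$
and the last sum is finite by (B2).

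(i) By (13), we can choose integers $1=n_1\le n_1'<n_2\le n_2'<\cdots$ such that
$$\sum_{k=n_j}^{n_j'}D_k\ge j,\qquad D_{n_{j+1}}\le\tfrac14D_{n_j'} .$$
For $n_j\le i<n_{j+1}$, let $\chi_i(w)=w$ if $j$ is odd, and $\chi_i(w)=1-w$ if $j$ is even.

Suppose that $w^k\le1-\gamma$ for some $\gamma>0$ and all large $k$. Let $j$ be large and odd, and let $n_j\le k\le n_j'$. From (14),
$$f_1(x^k)\ge-B_k-\sum_{i\ge k}d_i\chi_i(w^k),\qquad f_1(t_k,1)\le-\sum_{i\ge k}d_i\chi_i(1).$$
The difference $\chi_i(1)-\chi_i(w^k)$ equals $1-w^k$ for $k\le i<n_{j+1}$, and it is at least $-(1-w^k)$ for later $i$. Therefore
$$f_1(x^k)-f_1(t_k,1)\ge(1-w^k)(D_k-2D_{n_{j+1}})-B_k\ge\frac\gamma2D_k-B_k .$$

Now use (15) with $W=1$, $n=n_j$ and $n'=n_j'$. Its left-hand side is at least $\lambda_{\min}\gamma j/2-\lambda_{\max}\sum_kB_k$. Its right-hand side is bounded independently of $j$, because $\{y^k\}$ is bounded. This contradiction proves $\limsup_kw^k=1$. The same argument with even $j$ and $W=0$ proves $\liminf_kw^k=0$.

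(ii) For $W\ge1$, put $N(W):=\lceil\log W/\log(1/\rho)\rceil$. Then $t_k/t_i\ge W$ for $i\ge k+N(W)$. By (15), there is a constant $c_0$, independent of $n$ and of $W\ge1$, such that
$$\sum_{k=1}^n\lambda_k\big(f_2(x^k)-f_2(t_k,W)\big)\le c_0W^2. \tag{16}$$

Suppose that $w^k\le W-1$ for some $W$ and all $k$. Termwise comparison in (14) gives
$$f_2(x^k)-f_2(t_k,W)\ge D_{k+N(W)}.$$
This contradicts (13) and (16). Thus $\{x^k\}$ is unbounded, and $\|x^k\|\to\infty$ by Theorem 4.1.

Finally, suppose that $f_2(x^k)\ge-M$ for some $M\ge0$ and all $k$. Take $W=\sqrt n$, with $n$ so large that $N(W)\le n$. For $k\le n$ we have $-f_2(t_k,W)\ge\sqrt n\,D_{2n}$. Hence (16) gives
$$\lambda_{\min}n^{3/2}D_{2n}\le(c_0+M\lambda_{\max})\,n .$$
By monotonicity, $D_k=O(k^{-1/2})$. Consequently
$$k\,\psi(t_k)\le\sum_{j\le k}(D_j+B_j)=O(\sqrt k),$$
so $\{\sqrt k\,\psi(t_k)\}$ is bounded. This proves the last assertion. □

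**Corollary 5.1** *For a modulus $\psi$, the following are equivalent.*

*(a) $\int_0^1\psi(t)\,t^{-1}dt<\infty$.*

*(b) On every problem that satisfies (A1) and (A2) and has a solution at which $\omega\le\psi$, every sequence generated under (B2) converges.*

**Proof.** Theorem 4.2 shows that (a) implies (b). If (a) fails, then $\sum_k\psi(\rho^k)=\infty$, and Theorem 5.1 with $t_k=\rho^k$ shows that (b) fails. □

For example, the bound $\omega(t)=O((\log(1/t))^{-a})$ as $t\downarrow0$ guarantees convergence under (B2) exactly when $a>1$.

No prescribed sequence of reduction factors $\eta_k$ works for all problems. Given $\{t_k\}$, the modulus
$$\psi(s)=\sum_{i\ge1}\big(i^{-1/3}-(i+1)^{-1/3}\big)\min\{s/t_i,1\}$$
satisfies $\psi(t_k)\ge k^{-1/3}$. By Theorem 5.1 (ii), both convergence of the values and convergence of the iterates then fail on a solvable problem. Thus (A3) cannot simply be deleted from either theorem of [18].

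## 6 Conclusion

Under (A1), (A2) and (B1), the iterates of the infeasible interior proximal method either approach the solution set within a bounded region or tend to infinity. With the original parameter rules, the Dini condition (1) is the sharp bound on the local modulus that ensures convergence on solvable problems. For semialgebraic objectives, and under the relative interior condition, neither (A3) nor (A4) is needed. In these cases we also obtained an $o(1/k)$ rate and finite length when a solution exists and the errors are sufficiently small.

Our sharpness result concerns classes of problems defined by a bound on $\omega$. An individual problem may violate (1) and still have convergent iterates, for instance when its solution is unique. We have not analyzed the cost of Step 3, and extending the results without multipliers to general monotone operators remains to be done.
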